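# Sharp Dimension Thresholds for Likelihood Estimation of the Mean in Joint Mean and Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how many parameters likelihood methods can accommodate in Gaussian joint mean and covariance models. We consider fixed designs with $n$ subjects, boundedly many measurements per subject and $s_n=o(n)$ parameters. The Fisher information is assumed to be well conditioned, with no subject carrying more than a fraction $O(s_n/n)$ of it. We show that the likelihood has a consistent local maximizer in all such models if and only if $s_n^3/(n^2\log n)\to0$. All contrasts of the estimated mean are asymptotically normal with the known-covariance variance, in all such models, if and only if $s_n^3/n^2\to0$. The same thresholds hold for the SCAD and hard thresholding penalties under the usual tuning and signal strength conditions. Necessity follows from an explicit design in which the standardized error of every root of the likelihood equations is exponentially large in $s_n^3/n^2$, although ordinary least squares is efficient.

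## 1 Introduction

A main reason for modelling the covariance of longitudinal data is to estimate the mean more efficiently. The modified Cholesky decomposition of Pourahmadi [20] turns this task into three linked regressions, for the mean, the autoregressive coefficients and the log-innovation variances. Kou and Pan [11] proposed selecting variables in all three by penalized likelihood. With $n$ subjects and $s_n$ parameters, they obtained a consistent local maximizer when $s_n^4/n\to0$, and the oracle property when $s_n^5/n\to0$. These are the growth conditions of Fan and Peng [5] for general likelihoods. It is natural to ask how far they can be relaxed.

Results for simpler models suggest that consistency should hold almost up to $s_n=n$. For regression M-estimators with $p$ coefficients, Portnoy [17] proved consistency when $p\log p/n\to0$. Portnoy [18] and Mammen [15] proved asymptotic normality when $p^{3/2}/n\to0$, up to logarithmic factors. Fan and Lv [4] obtained the oracle property in generalized linear models with $o(n^{1/3})$ nonzero coefficients. For general smooth functionals, bias obstructs normality at $p\asymp n^{1/2}$; see Portnoy [19] and Lin et al. [14].

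More recently, Gauss and Nagler [6] developed a theory for general estimating equations that recovers the condition $p\log p/n\to0$ in generalized linear models. It requires a curvature bound over a Euclidean ball with radius of order $\sqrt{s_n/n}$. In a joint model, a log-variance can change by order $s_n/\sqrt n$ over that ball, so such a bound is not automatic when $s_n^2/n\to\infty$.

There is also a large literature on least squares with estimated weights. Carroll [1] and Kolar and Sharpnack [10] gave conditions, for smooth and sparse variance functions respectively, under which estimating the weights costs nothing to first order. The closest negative result that we know is due to Carroll and Cline [2], who showed that weighting by sample variances of two replicates can be inconsistent. In their setting the number of variance parameters is proportional to $n$.

In this paper we show that joint modelling can destroy consistency of the mean much earlier, and we find the exact order at which this happens. For the designs described in Sect. 2.3, the worst-case threshold is
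$$s_n\asymp (n^2\log n)^{1/3}.$$
Below this order a $\sqrt{n/s_n}$-consistent local maximizer always exists. At this order there is a correctly specified model, with independent standard normal responses, in which the error of every root of the likelihood equations diverges. Restricted maximum likelihood (REML) fails in the same model. We also show that efficient inference for the mean has the worst-case threshold $s_n\asymp n^{2/3}$, with no logarithmic factor.

Section 2 introduces the models and the regularity conditions. Section 3 gives the sufficient growth conditions, and Sect. 4 gives the example that makes them necessary. Section 5 discusses the scope of the results. Auxiliary results on the likelihood are collected in Appendix A, and the theorems are proved in Appendix B.

## 2 Estimation via Penalized Maximum Likelihood

### 2.1 Joint Mean and Covariance Models

Let $\mathbf y_i\sim\mathscr N_{m_i}(\mu_i,\Sigma_i)$, $i=1,\dots,n$, be independent. Write $T_i\Sigma_iT_i^T=D_i$, where $T_i$ is unit lower triangular with below-diagonal entries $-\phi_{ijk}$, and $D_i=\mathrm{diag}(\sigma_{i1}^2,\dots,\sigma_{im_i}^2)$. The joint model is
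$$\mu_{ij}=\mathbf x_{ij}^T\beta,\qquad \phi_{ijk}=\mathbf z_{ijk}^T\gamma,\qquad \log\sigma_{ij}^2=\mathbf h_{ij}^T\lambda, \tag{1}$$
where $\beta$, $\gamma$ and $\lambda$ have dimensions $p$, $q$ and $d$.

Let $\theta=(\beta^T,\gamma^T,\lambda^T)^T$, with dimension $s=s_n=p+q+d$ and true value $\theta_0$. Throughout, $s_n\to\infty$ and $s_n/n\to0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

### 2.2 Penalized Maximum Likelihood

Let $\ell(\theta)$ be the log-likelihood. The criterion of [11] is
$$Q(\theta)=\ell(\theta)-n\sum_{j=1}^{s}p_{\tau_{nj}}(|\theta_j|), \tag{2}$$
where $\tau_{nj}$ takes one value for each of the blocks $\beta$, $\gamma$ and $\lambda$. We take $p_\tau$ to be the SCAD or the hard thresholding penalty [3]. Only the following properties are used, for a constant $a\ge1$:
$$p_\tau(0)=0,\qquad p_\tau(x)\ge\tau x\ \text{ on }[0,\tau],\qquad p_\tau\text{ is constant on }[a\tau,\infty). \tag{3}$$

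Superscripts $(1)$ and $(2)$ refer to the coordinates at which $\theta_0$ is nonzero and zero, respectively. In statements about the unpenalized likelihood, $(1)$ refers to all coordinates.

### 2.3 Regularity Conditions

Let $\mathscr I_{ni}$ be the Fisher information of subject $i$ at $\theta_0$, and let $\mathscr I_n=\sum_i\mathscr I_{ni}$. We use the following conditions, in which $K\ge1$ does not depend on $n$.

**(C1)** The covariates are fixed, and $m_i\le K$ for all $i$.

**(C2)** The eigenvalues of $\mathscr I_n/n$ lie in $[1/K,K]$, and $\max_i\|\mathscr I_{ni}\|\le Ks_n$.

**(C3)** The tuning parameters satisfy $\max_j\tau_{nj}\to0$ and $\min_j\tau_{nj}\sqrt{n/s_n}\to\infty$, and $\min\{|\theta_{0j}|/\tau_{nj}:\theta_{0j}\ne0\}\to\infty$.

Condition (C3) is the tuning and signal strength assumption of [11, Theorem 13.4]. The last part of (C2) is a leverage condition. It holds whenever the covariates are uniformly bounded and the eigenvalues of the true $\Sigma_i$ are bounded away from zero and infinity.

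The leverage condition is not listed in [11], but some condition of this kind is needed for normality even when $s_n\asymp\log n$. To see this, let $d=\lceil\log n\rceil$ and let all entries of $\theta_0$ equal one. Suppose $\gamma_1$ enters through a single subject, who has two measurements, $\mathbf x_{ij}=0$, $\mathbf z_{i21}=(1,0,\dots,0)^T$, $\mathbf h_{i1}=d^{-1}(\log n)\mathbf 1$ and $\mathbf h_{i2}=0$. These covariates are bounded and the information for $\gamma_1$ is $n$. However, the likelihood equation gives $\widehat\gamma_1=y_{i2}/y_{i1}$, so $\sqrt n(\widehat\gamma_1-1)$ is standard Cauchy.

## 3 Asymptotic Properties when the Number of Parameters $s_n\to\infty$

We first consider existence and consistency.

**Theorem 1** *Assume (C1), (C2) and $s_n^3/(n^2\log n)\to0$. With probability tending to one, $\ell$ has a local maximizer $\widehat\theta_n$ such that*
$$\|\widehat\theta_n-\theta_0\|=O_p(\sqrt{s_n/n}).$$
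*If (C3) also holds, then with probability tending to one $Q$ has a local maximizer with the same rate and with exactly the same zero coordinates as $\theta_0$.*

We now turn to the distribution of the mean estimator. Let $\mathscr I^{(1)}_{\beta}$ be the block of $\mathscr I_n$ corresponding to $\beta^{(1)}$. For a nonzero vector $\mathbf c$, define
$$Z_n(\mathbf c)=\frac{\mathbf c^T(\widehat\beta^{(1)}-\beta_0^{(1)})}{\{\mathbf c^T(\mathscr I_\beta^{(1)})^{-1}\mathbf c\}^{1/2}}. \tag{4}$$
The denominator is the standard error of generalized least squares on these coordinates when the $\Sigma_i$ are known.

**Theorem 2** *Let $\widehat\theta_n$ be either estimator constructed in Theorem 1, under the corresponding conditions, and assume $s_n^3/n^2\to0$. Then the fitted and true covariance matrices satisfy*
$$\max_i\|\Sigma_i^{-1/2}\widehat\Sigma_i\Sigma_i^{-1/2}-I\|=o_p(1),$$
*and $Z_n(\mathbf c_n)\to\mathscr N(0,1)$ in distribution for every deterministic sequence $\mathbf c_n\neq0$.*

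*If moreover $s_n^2/n\to0$, then $\mathbf e_n^T(\mathscr I_n^{(1)})^{1/2}(\widehat\theta_n^{(1)}-\theta_0^{(1)})\to\mathscr N(0,1)$ in distribution for all deterministic unit vectors $\mathbf e_n$.*

The last statement, which includes the covariance parameters, is a by-product under the familiar condition of [19]. The main assertion is that the mean remains efficient throughout the larger range $s_n=o(n^{2/3})$.

## 4 Sharpness of the Growth Conditions

### 4.1 Construction of the Design

The example starts from an incidental parameter bias of the kind found by Neyman and Scott [16]: the logarithm of a variance estimated from $g$ observations has bias about $-1/g$. We use many such blocks, and let the variance model extrapolate their small biases to one further group of subjects. The log-variance of that group is then overestimated by an amount of order at least $s_n^3/n^2$. The group holds most of the information on one mean contrast, but the fit gives its weight to a weakly informative subject instead.

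Fix $M\ge1$ and let $n$ be large. Let $B$ be the largest power of $4$ not exceeding $s/3$, and set
$$p=B,\quad d=B+1,\quad q=s-2B-1,\quad g=\Big\lfloor\frac n{10s}\Big\rfloor,\quad k=\Big\lceil\frac g{4M}\Big\rceil,$$
$$\Lambda=\frac B{4kg},\qquad \varrho=(1+\Lambda)^{-1/2},\qquad \delta=\sqrt k\,e^{-\Lambda/4}.$$

Let $H$ be the $B\times B$ Kronecker power of $\mathbf 1_4\mathbf 1_4^T-2I_4$, with columns $H_1,\dots,H_B$. It is symmetric with entries $\pm1$, and it satisfies $H^2=BI$ and $H\mathbf 1=\sqrt B\,\mathbf 1$. Let $F_1,\dots,F_q$ be the columns of the $q\times q$ matrix with entries $\cos(2\pi jl/q)+\sin(2\pi jl/q)$, so that $\sum_lF_lF_l^T=qI$. Define
$$\mathbf r_l=H_l-\frac{1-\varrho}{\sqrt B}\mathbf 1,\qquad \mathbf r_*=-\frac1{2k}\sum_{l=1}^B\mathbf r_l=-\frac{\varrho\sqrt B}{2k}\mathbf 1. \tag{5}$$
The design is given in Table 1. Types 1–5 use at most $gs\le n/10$ subjects.

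**Table 1** The design

| Type | Number of subjects | $m_i$ | $\mathbf x_{ij}$ | $\mathbf z_{i21}$ | $\mathbf h_{ij}^T$ |
|---|---|---|---|---|---|
| 1 | $g$ for each $l=1,\dots,B$ | 1 | $0$ | – | $(1,\mathbf r_l^T)$ |
| 2 | $k$ | 1 | $H_1$ | – | $(1,\mathbf r_*^T)$ |
| 3 | $1$ | 1 | $\delta H_1$ | – | $(1,\mathbf 0^T)$ |
| 4 | $g$ for each $l=2,\dots,B$ | 1 | $H_l$ | – | $(1,\mathbf 0^T)$ |
| 5 | $g$ for each $l=1,\dots,q$ | 2 | $0$ | $F_l$ | $(1,\mathbf 0^T)$ |
| 6 | all the others | 1 | $0$ | – | $(1,\mathbf 0^T)$ |

We consider two true values.

**(I)** $\theta_0=0$, so that all responses are independent standard normal variables.

**(II)** $\beta_0=\mathbf 1$, $\gamma_0=0$, and $\lambda_0$ has first entry $1$ followed by $B$ entries alternating between $1$ and $-1$.

Case (II) is used for the penalized estimator. It satisfies (C3), for example, with $\tau_{nj}=(s_n/n)^{1/4}$.

### 4.2 Failure of Likelihood Estimation

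Let $Z_n$ denote the statistic (4) for the full vector $\beta$, with $\mathbf c=H_1/\sqrt B$.

**Theorem 3** *Assume $s_n/n\to0$ and $\liminf s_n^3/n^2>0$, and fix $M\ge1$. In both cases (I) and (II), the following statements hold for the design in Table 1.*

*(a) For large $n$, the covariates are uniformly bounded, $p$, $q$ and $d$ have the same order as $s_n$, and (C1) and (C2) hold. The constants depend only on $M$.*

*(b) For large $n$, the likelihood attains its maximum almost surely. The ordinary least squares estimator of $\beta$ has error $O_p(\sqrt{s_n/n})$, and for this estimator $Z_n$ is exactly standard normal.*

*(c) There are independent standard normal variables $X_{1n}$ and $X_{2n}$ such that, with probability tending to one, every solution of $\partial\ell/\partial\beta=0$ and $\partial\ell/\partial\lambda=0$ satisfies*
$$|Z_n|\ \ge\ \frac12\exp\Big(\frac{Ms_n^3}{n^2}\Big)|X_{1n}|-|X_{2n}|. \tag{6}$$
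*The same holds for every solution of the REML equations.*

**Corollary 1** *Assume $s_n/n\to0$, and let the tuning parameters be any sequences tending to zero.*

*(a) If $\liminf s_n^3/(n^2\log n)>0$, then $M$ can be chosen so that the following hold. In case (I), the infimum of $\|\widehat\beta-\beta_0\|_\infty$ over all roots of the likelihood or REML equations tends to infinity in probability. In case (II), with probability tending to one, $Q$ has no local maximizer in $\{\|\theta-\theta_0\|_\infty\le1/2\}$.*

*(b) If $\liminf s_n^3/n^2>0$, then $M$ can be chosen so that, in each case, the following has probability at least $0.9$ for large $n$. In case (I), $|Z_n|>2$ at every root. In case (II), $|Z_n|>2$ at every local maximizer of $Q$ in $\{\|\theta-\theta_0\|_\infty\le1/2\}$.*

If $s_n^3/(n^2\log n)$ or $s_n^3/n^2$ does not tend to zero, the corresponding part of Corollary 1 applies along a subsequence. Thus the growth condition of Theorem 1 is necessary for consistency at any rate to hold throughout the class. Likewise, the condition $s_n^3/n^2\to0$ is necessary for the conclusion of Theorem 2 about the mean.

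## 5 Discussion

Under (C1)–(C3), and for the SCAD and hard thresholding penalties, the condition $s_n^4/n\to0$ of [11] can be replaced by $s_n^3/(n^2\log n)\to0$. For inference on the mean, the condition $s_n^5/n\to0$ can be replaced by $s_n^3/n^2\to0$. Neither can be weakened further. The logarithmic gap between them is explained by (6): a bounded value of $s_n^3/n^2$ can inflate the error by a constant, and a value of order $\log n$ can inflate it by a power of $n$.

These are worst-case statements about likelihood methods. Particular designs may allow more parameters, and other estimators may do better, as least squares does in the example. As in [11], the positive results concern a local maximizer.

For the unpenalized likelihood, case (I) shows that the thresholds are sharp even when every $\Sigma_i$ is the identity. In case (II) the variances of type 1 subjects are not confined to a fixed compact subset of $(0,\infty)$, which both (C2) and the conditions of [11] permit. We have not determined the thresholds for the penalized estimator when (C3) is combined with uniform bounds on the eigenvalues of the $\Sigma_i$.

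## Appendix A: The Standardized Likelihood

Here we assume (C1), (C2) and $s^3\le n^2\log n$. The letters $c$ and $C$ denote positive constants depending only on $K$. Factors written $n^{o(1)}$ are deterministic and uniform in $i$. Put $\kappa=K^2s/n$, so that $\kappa\le n^{-0.32}$ for large $n$.

Using the subscript $0$ for true values, define
$$\epsilon_i=D_{0i}^{-1/2}T_{0i}(\mathbf y_i-\mu_{0i}),\qquad b_i=D_{0i}^{-1/2}T_{0i}(\mu_i-\mu_{0i}),$$
$$\Gamma_i=I-D_{0i}^{-1/2}T_iT_{0i}^{-1}D_{0i}^{1/2},\qquad \eta_{ij}=\mathbf h_{ij}^T(\lambda-\lambda_0).$$
The $\epsilon_i$ are independent standard normal vectors, and $\Gamma_i$ is strictly lower triangular. Collect $b_i$, the below-diagonal entries of $\Gamma_i$, and $\eta_i/\sqrt2$ in a vector $u_i$ of bounded dimension. Then $u_i=J_i(\theta-\theta_0)$ for a deterministic matrix $J_i$, block diagonal with respect to $(\beta,\gamma,\lambda)$.

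Up to a constant, the negative log-likelihood of subject $i$ is $f_i(u_i)$, where
$$f_i(u)=\frac12\sum_j\Big\{\eta_j+e^{-\eta_j}\big[(I-\Gamma)(\epsilon_i-b)\big]_j^2\Big\}.$$
The Kullback–Leibler divergence $\bar f_i(u)=E\{f_i(u)-f_i(0)\}$ equals
$$\bar f_i(u)=\frac12\sum_j\Big\{e^{-\eta_j}-1+\eta_j+e^{-\eta_j}\Big(\sum_{l<j}\Gamma_{jl}^2+[(I-\Gamma)b]_j^2\Big)\Big\}. \tag{7}$$
Hence $\nabla\bar f_i(0)=0$, $\nabla^2\bar f_i(0)=I$ and $\mathscr I_{ni}=J_i^TJ_i$. The score $\xi_i=-\nabla f_i(0)$ has mean zero and identity covariance. With $w_i=1+\|\epsilon_i\|^2$, direct differentiation gives
$$\|\nabla^lf_i(u)\|\le Cw_i\,e^{\max_j|\eta_j|}(1+\|u\|)^4,\qquad l=1,2,3. \tag{8}$$

Now set $\theta^{(2)}=0$ and $t=(\mathscr I_n^{(1)})^{1/2}(\theta^{(1)}-\theta_0^{(1)})$. Then $u_i=A_it$, where $A_i$ is block diagonal and, by (C2),
$$\sum_iA_i^TA_i=I,\qquad \|A_i\|^2\le\kappa. \tag{9}$$
Define
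$$L(t)=\sum_if_i(A_it),\quad \bar L(t)=\sum_i\bar f_i(A_it),\quad \tilde t=\sum_iA_i^T\xi_i,\quad \|t\|_*=\max_i\|A_it\|.$$
Thus $\tilde t$ is the usual linear approximation to the estimator, and $\|t\|_*\le\sqrt\kappa\|t\|$.

**Lemma 1** *Let $Y_i=Y_i(\epsilon_i)$ be symmetric matrices with $EY_i=0$ and $\|Y_i\|\le w_i$. For $0<x\le1$,*
$$P\Big(\Big\|\sum_iA_i^TY_iA_i\Big\|>x\Big)\le2s\exp(-cx^2/\kappa).$$
*In particular, with probability tending to one,*
$$\Big\|\sum_iw_iA_i^TA_i\Big\|\le2(K+1). \tag{10}$$

*Proof* We use the matrix Bernstein inequality [21, Theorem 6.2]. If independent centred symmetric matrices $X_i$ of order at most $s$ satisfy $EX_i^l\preceq\frac12l!\,R^{l-2}S_i$ for all $l\ge2$, then
$$P\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge x\Big\}\le s\exp\Big\{-\frac{x^2/2}{\|\sum_iS_i\|+Rx}\Big\}.$$
For $X_i=\pm A_i^TY_iA_i$ we have $X_i^l\preceq w_i^l\kappa^{l-1}A_i^TA_i$, and $Ew_i^l\le C^ll!$. We may therefore take $R=C\kappa$ and $S_i=C\kappa A_i^TA_i$. For (10), take $Y_i=(w_i-Ew_i)I/(K+1)$ and $x=1$. □

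The next lemma writes the gradient at $\tilde t$ as a sum of uniformly small contributions.

**Lemma 2** *We have $E\|\tilde t\|^2\le s$, $\|\tilde t\|_*=O_p(n^{-0.15})$ and $\sum_iw_i^2\|A_i\tilde t\|^2=O_p(s)$. Moreover, $\nabla L(\tilde t)=\sum_iA_i^T\rho_i$, where*
$$\sum_i\|\rho_i\|^2=O_p(n\kappa^2),\qquad \max_i\|\rho_i\|=O_p(n^{-0.31}).$$

*Proof* For a polynomial of bounded degree in Gaussian variables, each fixed $L^r$ norm is at most a constant times the $L^2$ norm, whatever the number of variables [8, Theorem 5.10]. The vector $\tilde t$ is quadratic in the $\epsilon_i$, with mean zero and identity covariance. Hence $E\|\tilde t\|^2\le s$ and $E\|A_i\tilde t\|^r\le C_r\kappa^{r/2}$. Taking $r=100$ gives $\|\tilde t\|_*=O_p(n^{0.01}\sqrt\kappa)$. The Cauchy–Schwarz inequality gives $E\sum_iw_i^2\|A_i\tilde t\|^2\le Cn\kappa\le Cs$.

Let $V_i=\nabla^2f_i(0)-I$, which has mean zero, and let $P_{ij}=A_iA_j^T$. Write
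$$\nabla f_i(A_i\tilde t)=-\xi_i+(I+V_i)A_i\tilde t+R_i.$$
By (8), $\|R_i\|\le Cw_i\|A_i\tilde t\|^2$ when $\|\tilde t\|_*\le1$. Multiply by $A_i^T$, sum over $i$ and use (9). This gives the required representation with
$$\rho_i=V_iP_{ii}\xi_i+A_iW+R_i,\qquad W=\sum_{i\ne j}A_i^TV_iP_{ij}\xi_j.$$

Two terms of $W$ are uncorrelated unless they have the same unordered pair of indices. Also, $\sum_j\|P_{ij}\|_F^2=\operatorname{tr}P_{ii}\le C\kappa$. For a fixed vector $v$ it follows that
$$E(v^TW)^2\le C\sum_i\|A_iv\|^2\sum_j\|P_{ij}\|_F^2\le C\kappa\|v\|^2.$$
Thus $E\|A_iW\|^2\le C\kappa^2$. Each of $V_iP_{ii}\xi_i$, $A_iW$ and $w_i\|A_i\tilde t\|^2$ is therefore a Gaussian polynomial of bounded degree with $L^2$ norm at most $C\kappa$. Summing second moments gives the first bound on the $\rho_i$. Summing moments of order $100$ gives $\max_i\|\rho_i\|=O_p(n^{0.01}\kappa)$. □

The function $\bar L$ need not be convex, and it grows only linearly in some directions. We control its sublevel sets as follows, writing $(b_i,\Gamma_i,\eta_i/\sqrt2)$ for the components of $A_iv$.

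**Lemma 3** *There is a constant $C_1$ such that, if $\omega\ge1$ and $\bar L(v)\le\omega/\kappa$, then*
$$\max_{i,j}|\eta_{ij}|\le4\omega,\qquad \|A_iv\|^2\le e^{C_1\omega}\bar f_i(A_iv)\quad\text{for all }i.$$
*In particular, $\|v\|^2\le e^{C_1\omega}\bar L(v)$. Also, $\|u\|^2\le C\bar f_i(u)$ whenever $\|u\|\le1$.*

*Proof* Let $\eta^*=\max_{i,j}|\eta_{ij}|$. Apply (9) to the $\lambda$ block, and use $e^{-x}-1+x\ge x^2/(2+|x|)$ in (7). This gives
$$(\eta^*)^2\le\kappa\sum_{i,j}\eta_{ij}^2\le2\kappa(2+\eta^*)\bar L(v)\le2\omega(2+\eta^*),$$
so $\eta^*\le4\omega$. By (7) again,
$$\|\eta_i\|^2\le12\,\omega\bar f_i(A_iv),\qquad \|\Gamma_i\|_F^2+\|(I-\Gamma_i)b_i\|^2\le2e^{4\omega}\bar f_i(A_iv).$$
Applying (9) to the $\gamma$ block yields
$$\max_i\|\Gamma_i\|_F^2\le\kappa\sum_i\|\Gamma_i\|_F^2\le2\omega e^{4\omega}.$$
Since $\Gamma_i$ is nilpotent, $(I-\Gamma_i)^{-1}=\sum_{l=0}^{m_i-1}\Gamma_i^l$ has norm at most $e^{C\omega}$. Hence $\|b_i\|^2\le e^{C\omega}\bar f_i(A_iv)$, as required.

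When $\|u\|\le1$, both $\eta$ and $(I-\Gamma)^{-1}$ are bounded, and the last assertion follows directly from (7). □

Finally we need a uniform approximation of the Hessian. The use of covering numbers in the norm $\|\cdot\|_*$ is borrowed from work on empirical moments; see Guédon and Rudelson [7].

**Lemma 4** *Let $1\le\omega=o(\log n)$ be deterministic, and define the convex set*
$$\mathcal C=\Big\{v:\ \|v\|^2\le\omega e^{C_1\omega}/\kappa,\ \max_{i,j}|\eta_{ij}|\le4\omega\Big\}.$$
*With probability tending to one, $\sup_{v\in\mathcal C}\|\nabla^2L(\tilde t+v)-\nabla^2\bar L(v)\|\le n^{-0.05}$.*

*Proof* On $\mathcal C$ we have $\|v\|_*\le n^{o(1)}$. The right side of (8) is therefore at most $n^{o(1)}w_i$ at $u=A_it$, for every $t$ within $\|\cdot\|_*$-distance one of $\mathcal C$.

The dual Sudakov inequality [12, Sect. 3.3] states that a Euclidean ball of radius $R$ can be covered by $\exp\{C(R\,E\|X\|_*/x)^2\}$ balls of $\|\cdot\|_*$-radius $x$, where $X$ is a standard normal vector. Here $E\|X\|_*\le C\sqrt{\kappa\log n}$ and $\kappa R^2=n^{o(1)}$. Thus $\mathcal C$ contains an $n^{-0.08}$-net for $\|\cdot\|_*$ with at most $\exp(n^{0.16+o(1)})$ points.

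At a net point $v'$, apply Lemma 1 with $x=n^{-0.07}$ to the matrices $\nabla^2f_i(A_iv')-\nabla^2\bar f_i(A_iv')$, divided by a factor $n^{o(1)}$. The exceptional probability is at most $2s\exp(-cn^{0.18})$. By a union bound, with probability tending to one,
$$\|\nabla^2L(v')-\nabla^2\bar L(v')\|\le n^{-0.07+o(1)}$$
at all net points.

With probability tending to one, (10) holds and $\|\tilde t\|_*\le n^{-0.08}$. For $v\in\mathcal C$ and a nearest net point $v'$, we then have $\|\tilde t+v-v'\|_*\le2n^{-0.08}$. The third derivative bound in (8), together with (9) and (10), gives
$$\|\nabla^2L(\tilde t+v)-\nabla^2L(v')\|+\|\nabla^2\bar L(v)-\nabla^2\bar L(v')\|\le n^{-0.08+o(1)}.$$
The result follows from the triangle inequality. □

## Appendix B: Proofs of Theorems

**Proof of Theorem 1** We first construct a local minimizer of $L$. Since $n\kappa^3=o(\log n)$, the sequence $\omega=\max\{1,(n\kappa^3\log n)^{1/2}\}$ satisfies
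$$\omega=o(\log n),\qquad n\kappa^2=o(\omega/\kappa).$$
Let $\mathcal D=\{v:\bar L(v)\le\omega/\kappa\}$. By Lemma 3, $\mathcal D$ is a compact subset of $\mathcal C$. The following inequalities hold uniformly in $v\in\mathcal D$, with probability tending to one.

The segment from $0$ to $v$ lies in $\mathcal C$. Apply Taylor's formula with integral remainder to both $L(\tilde t+\cdot)$ and $\bar L$. Lemmas 2 and 4 give
$$L(\tilde t+v)-L(\tilde t)\ge\sum_i\rho_i^TA_iv+\bar L(v)-\tfrac12n^{-0.05}\|v\|^2.$$
By Lemma 3, $\frac12n^{-0.05}\|v\|^2\le\bar L(v)/4$ for large $n$.

To bound the linear term, we distinguish two cases. If $\|A_iv\|\le1$, the last part of Lemma 3 gives
$$|\rho_i^TA_iv|\le\tfrac14\bar f_i(A_iv)+C\|\rho_i\|^2.$$
If $\|A_iv\|>1$, then
$$|\rho_i^TA_iv|\le\|\rho_i\|\,\|A_iv\|^2\le n^{-0.3}e^{C_1\omega}\bar f_i(A_iv)\le\tfrac14\bar f_i(A_iv).$$
Consequently,
$$L(\tilde t+v)-L(\tilde t)\ge\tfrac12\bar L(v)-C\sum_i\|\rho_i\|^2.$$

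Let $\widehat v$ minimize $L(\tilde t+v)$ over $\mathcal D$. Comparison with $v=0$ shows that
$$\bar L(\widehat v)=O_p(n\kappa^2)=o_p(\omega/\kappa). \tag{11}$$
Thus, with probability tending to one, $\widehat v$ is interior to $\mathcal D$ and $\widehat t=\tilde t+\widehat v$ is a local minimizer of $L$. By Lemma 3,
$$\|\widehat v\|^2\le n^{o(1)}\bar L(\widehat v)=O_p(n^{-0.3}s).$$
Hence $\|\widehat t\|=O_p(\sqrt s)$, and the corresponding $\widehat\theta_n$ has the stated rate by (C2). Taking $(1)$ to include all coordinates proves the unpenalized assertion.

For the penalized assertion, take $(1)$ to be the support of $\theta_0$. The full score at $\widehat\theta_n$ is
$$\nabla\ell(\widehat\theta_n)=\sum_iJ_i^T\xi_i-\sum_iJ_i^T\{\nabla f_i(A_i\widehat t)-\nabla f_i(0)\}.$$
The first sum has expected squared norm $\operatorname{tr}\mathscr I_n\le Kns$. By (8), with probability tending to one the squared norm of the second is at most
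$$Kn\sum_i\|\nabla f_i(A_i\widehat t)-\nabla f_i(0)\|^2\le Cn\Big\{\sum_iw_i^2\|A_i\tilde t\|^2+n^{o(1)}\max_iw_i^2\,\|\widehat v\|^2\Big\}.$$
This is $O_p(ns)$, by Lemma 2 and $\max_iw_i=O_p(\log n)$.

We finish with the usual argument of [3]. By (C3), with probability tending to one there is a neighbourhood of $\widehat\theta_n$ on which $|\theta_j|>a\tau_{nj}$ for coordinates in the support, while $|\theta_j|\le\tau_{nj}$ and $|\partial\ell/\partial\theta_j|<n\tau_{nj}$ for the others. On a sufficiently small ball about $\widehat\theta_n$, (3) and the mean value theorem then give
$$Q(\theta^{(1)},\theta^{(2)})\le Q(\theta^{(1)},0)\le Q(\widehat\theta_n).$$
This proves Theorem 1. □

**Proof of Theorem 2** Now $n\kappa^3\to0$. By (11), Lemma 3 applies to $\widehat v$ with $\omega=1$, with probability tending to one. Hence
$$\|\widehat t-\tilde t\|=O_p(\sqrt n\,\kappa),\qquad \|\widehat t\|_*=O_p\{n^{-0.15}+(n\kappa^3)^{1/2}\}. \tag{12}$$
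Let $\Omega(u)=(I-\Gamma)^T\mathrm{diag}(e^{-\eta_j})(I-\Gamma)$. The matrix $\Sigma_i\widehat\Sigma_i^{-1}$ is similar to $\Omega(A_i\widehat t)$, so (12) proves the first assertion.

If $s^2/n\to0$, then (12) gives $\|\widehat t-\tilde t\|=o_p(1)$. For a unit vector $\mathbf e$, the sum $\mathbf e^T\tilde t$ has variance one, and $\sum_iE(\mathbf e^TA_i^T\xi_i)^4\le C\kappa\to0$. Lyapunov's theorem proves the last assertion.

It remains to treat the mean when only $n\kappa^3\to0$. We combine the sign symmetry of estimated generalized least squares [9] with the Gaussian Poincaré inequality. A related combination was used for M-estimators by Lei et al. [13].

We have $Z_n(\mathbf c_n)=\mathbf e^T\widehat t$ for a unit vector $\mathbf e$ in the $\beta$ block. Write $A_i\mathbf e=(\mathbf a_i,0,0)$, so that $\sum_i\|\mathbf a_i\|^2=1$. Then $\mathbf e^T\tilde t=\sum_i\mathbf a_i^T\epsilon_i$ is exactly standard normal.

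Put $r_n=n^{-0.1}+(n\kappa^3)^{1/4}$ and $\mathcal U=\{t:\|t\|_*<r_n\}$. Let $\mathcal G$ be the set of vectors $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ for which (10) holds, $\|\nabla^2L(0;\epsilon)-I\|\le r_n$, and $\nabla L(\cdot\,;\epsilon)$ has a zero in $\mathcal U$. Lemma 1 and (12) show that $P(\mathcal G)\to1$. On $\mathcal G$, (8) and (10) give
$$\sup_{t\in\mathcal U}\|\nabla^2L(t;\epsilon)-I\|\le Cr_n. \tag{13}$$
Since $\mathcal U$ is convex, the zero is unique for large $n$. Call it $t(\epsilon)$; it equals $\widehat t$ with probability tending to one. Define
$$\Phi(\epsilon)=\mathbf e^Tt(\epsilon)-\sum_i\mathbf a_i^T\epsilon_i,\qquad \epsilon\in\mathcal G.$$
Changing the signs of both $\epsilon$ and the $\beta$ block of $t$ leaves $L$ and $\|t\|_*$ unchanged. Hence $\mathcal G=-\mathcal G$ and $\Phi$ is odd.

We next show that $\Phi$ has a small Lipschitz constant. Take $\epsilon,\epsilon'\in\mathcal G$, with zeros $t$ and $t'$, and set
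$$\Delta=\nabla L(t';\epsilon)-\nabla L(t';\epsilon')=\nabla L(t';\epsilon)-\nabla L(t;\epsilon).$$
The second expression and (13) give $\|t'-t-\Delta\|\le Cr_n\|\Delta\|$. Since $\nabla f_i$ is quadratic in $\epsilon_i$, the first expression gives, for any unit vector $v$,
$$|v^T\Delta|\le C\sum_i\|A_iv\|(w_i+w_i')^{1/2}\|\epsilon_i-\epsilon_i'\|\le C\|\epsilon-\epsilon'\|.$$
The last step uses the Cauchy–Schwarz inequality and (10). Finally, $\nabla_bf_i(u)=-\Omega(u)(\epsilon_i-b)$, so
$$\mathbf e^T\Delta=\sum_i\mathbf a_i^T\Omega(A_it')(\epsilon_i'-\epsilon_i),\qquad \|\Omega(A_it')-I\|\le Cr_n.$$
Together these bounds give $|\Phi(\epsilon)-\Phi(\epsilon')|\le Cr_n\|\epsilon-\epsilon'\|$.

Extend $\Phi$ to the whole space with the same Lipschitz constant, and let $\Phi^*$ be the odd part of the extension. Then $\Phi^*=\Phi$ on $\mathcal G$ and $E\Phi^*=0$. By the Gaussian Poincaré inequality, the variance of a Lipschitz function of a standard normal vector is at most its squared Lipschitz constant. Thus $E(\Phi^*)^2\le Cr_n^2\to0$, and
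$$Z_n(\mathbf c_n)=\sum_i\mathbf a_i^T\epsilon_i+o_p(1).$$
This proves Theorem 2. □

**Proof of Theorem 3** The assumptions imply that $g\to\infty$ and $k\to\infty$, that $gB$, $kB$ and $gq$ are of order $n$, and that $g+\sqrt n=o(s)$. Let $N$ be the number of measurements on subjects of types 3–6. Then $N\ge0.9n$.

*(a)* The entries of $\mathbf r_l$ are at most $2$ in absolute value. Those of $\mathbf r_*$ are at most $\sqrt{g/k}\le2\sqrt M$, because $\varrho\le\Lambda^{-1/2}$. For large $n$ we have $k\le g/(2M)$, and therefore
$$\frac\Lambda4=\frac B{16kg}\ge\frac{Ms}{96g^2}\ge\frac{Ms^3}{n^2}. \tag{14}$$

The type 3 covariate needs a separate comment. Always $\delta^2\le k$, but $\delta$ may exceed one when $\Lambda$ is small compared with $\log n$. In that case the type 3 row of Table 1 must be split: replace it by $k_0=\lceil\delta^2\rceil\le k$ subjects, each with $\mathbf x_{i1}=\delta k_0^{-1/2}H_1$. The theorem and its corollary refer to the design with this convention, which changes nothing when $\delta\le1$. All covariates are then bounded, and types 1–5 still use at most $g(s-2)+2k\le gs$ subjects.

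In both cases (I) and (II), all measurements of types 2–6 are independent with a common variance $\sigma^2\in\{1,e\}$. The information for $\beta$ is
$$\sigma^{-2}\Big\{(k+\delta^2)H_1H_1^T+g\sum_{l\ge2}H_lH_l^T\Big\},$$
with eigenvalues $\sigma^{-2}(k+\delta^2)B$ and $\sigma^{-2}gB$. The information for $\gamma$ is $gqI$. From (5),
$$\sum_l\mathbf r_l\mathbf r_l^T=BI-(1-\varrho^2)\mathbf 1\mathbf 1^T,\qquad g\sum_l\mathbf r_l\mathbf r_l^T+k\,\mathbf r_*\mathbf r_*^T=gBI.$$
In particular, the $\mathbf r_l$ are linearly independent.

For a vector $(x,v^T)^T\in\mathbb R^{1+B}$, let $S$ be the sum of its squared inner products with all the $\mathbf h_{ij}$. There are at most $2n$ measurements, so
$$Nx^2\le S\le4nx^2+2gB\|v\|^2,\qquad gB\|v\|^2\le2S+4nx^2.$$
Hence the information $\frac12\sum_{i,j}\mathbf h_{ij}\mathbf h_{ij}^T$ for $\lambda$ also has eigenvalues of order $n$. Each subject has information $O(s)$, since the covariates are bounded and type 1 subjects contribute only to the $\lambda$ block. This proves (a).

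*(b)* Let $\alpha$, $\eta_l$ and $\zeta$ be the errors in the log-variances of types 3–6, block $l$ of type 1, and type 2, respectively. Then $(\alpha,\eta_1,\dots,\eta_B)$ is an invertible affine function of $\lambda$. By (5),
$$\zeta-\alpha=\frac B{2k}(\alpha-\bar\eta),\qquad \bar\eta=\frac1B\sum_l\eta_l. \tag{15}$$
Use $\nu_l=H_l^T(\beta-\beta_0)/\sigma$ as coordinates for $\beta$. Then $Z_n=(k+\delta^2)^{1/2}\nu_1$. Up to a constant,
$$-2\ell=g\sum_{l=1}^B(\eta_l+S_le^{-\eta_l})+\Big\{k\zeta+e^{-\zeta}\sum_{i=1}^k(\varepsilon_i-\nu_1)^2\Big\}+\big\{N\alpha+e^{-\alpha}R(\beta,\gamma)\big\}. \tag{16}$$
Here the $gS_l$ are independent $\chi_g^2$ variables, the $\varepsilon_i$ are the standardized errors of type 2, and $\sigma^2R$ is the sum of squared fitted innovations of types 3–6.

Let $X_{1n}$ be $k_0^{-1/2}$ times the sum of the standardized errors of type 3, and let $X_{2n}=k^{-1/2}\sum_i\varepsilon_i$. These are independent standard normal variables. The function $R$ depends on $\nu_1$ only through the additive term $(X_{1n}-\delta\nu_1)^2$.

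Given the first measurements of type 5, minimizing $R$ is almost surely a full-rank linear regression on $p+q$ coefficients. Therefore
$$R_{\min}:=\min_{\beta,\gamma}R\sim\chi^2_{N-p-q}.$$
Almost surely, each of the three parts of (16) is bounded below, the first is coercive in $(\eta_l)$, and the third is coercive in $(\alpha,\beta,\gamma)$. So the maximum of $\ell$ is attained. All measurements with $\mathbf x_{ij}\ne0$ have variance $\sigma^2$, so ordinary least squares coincides with generalized least squares under the true covariances. This proves (b).

*(c)* Let $U$ be the derivative of the middle part of (16) with respect to $\zeta$. Then $U\le k$ at every parameter value. By (15), the equations for $\eta_l$ and $\alpha$ are
$$g(1-S_le^{-\eta_l})=\frac U{2k},\qquad e^{-\alpha}R=N+\Big(1+\frac B{2k}\Big)U.$$
Consequently every solution satisfies
$$\eta_l\le\log S_l-\log\Big(1-\frac1{2g}\Big),\qquad \alpha\ge\log\frac{R_{\min}}{N+k+B/2}. \tag{17}$$
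The right sides do not depend on the solution.

With $\psi$ the digamma function,
$$E\log S_l=\psi(g/2)-\log(g/2)\le-1/g,\qquad \operatorname{var}(\log S_l)=\psi'(g/2)=O(1/g).$$
Since $(gB)^{-1/2}=o(1/g)$, the first bound in (17) gives
$$\bar\eta\le-\frac{1+o_p(1)}{2g}.$$
Next, $R_{\min}=N-p-q+O_p(\sqrt n)$, $p+q+B/2\le s$, $k+\sqrt n=o(s)$ and $s/N\le1/(9g)$. The second bound in (17) therefore gives
$$\alpha\ge-\frac{1+o_p(1)}{9g}.$$
Substituting in (15), we find that with probability tending to one every solution has
$$\zeta-\alpha\ge\Lambda\{7/9+o_p(1)\}\ge\Lambda/2. \tag{18}$$

The equation for $\nu_1$ is
$$e^{-\zeta}(k\nu_1-\sqrt kX_{2n})+e^{-\alpha}\delta(\delta\nu_1-X_{1n})=0.$$
Since $\delta^2=ke^{-\Lambda/2}$, it can be written as
$$\sqrt k\,\nu_1=\frac{e^{\Lambda/4}X_{1n}+\vartheta X_{2n}}{1+\vartheta},\qquad \vartheta=e^{\Lambda/2-(\zeta-\alpha)}.$$
By (18), $0<\vartheta\le1$. Together with $|Z_n|\ge\sqrt k|\nu_1|$ and (14), this proves (6).

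Finally, REML adds $\log\det\sum_i\mathbf x_i^T\Sigma_i^{-1}\mathbf x_i$ to (16), where $\mathbf x_i$ has rows $\mathbf x_{ij}^T$. Up to a constant, this term is
$$\log(ke^{-\zeta}+\delta^2e^{-\alpha})-(B-1)\alpha.$$
It does not involve $\beta$, and its partial derivatives in $\zeta$ and $\alpha$ are negative. Thus the derivative in $\zeta$ is still at most $k$, both inequalities in (17) remain valid, and the equation for $\nu_1$ is unchanged. This proves Theorem 3. □

**Proof of Corollary 1** In case (II), suppose $\|\theta-\theta_0\|_\infty\le1/2$. All coordinates of $\beta$ and $\lambda$ then have absolute value at least $1/2$. By (3), the penalty is locally constant in these coordinates for large $n$. Any local maximizer of $Q$ in this set therefore solves the equations in Theorem 3(c).

For (a), choose $M$ so that $Ms_n^3/n^2\ge2\log n$ for large $n$. With probability tending to one, every solution satisfies
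$$\|\widehat\beta-\beta_0\|_\infty\ge\frac{|H_1^T(\widehat\beta-\beta_0)|}{B}\ge\frac{|Z_n|}{B\sqrt{2k}}\ge\frac{|Z_n|}{n}\ge\frac n2|X_{1n}|-\frac{|X_{2n}|}n.$$
The right side tends to infinity in probability, which proves both assertions.

For (b), choose $x$ so large that $P(x|X_{1n}|/2-|X_{2n}|>2)>0.95$. Then choose $M$ so that $\exp(Ms_n^3/n^2)\ge x$ for large $n$, and apply (6). □
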